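# SMOOTHING SPLINES: MINIMAXITY AND THE PRICE OF REMOVING BOUNDARY BIAS

Claude

*Autonomous unpublished manuscript*

A smoothing spline is minimax for every linear functional, and its bias is dominated by the boundary. We determine, up to constant factors, how much of the first property must be given up to escape the second. We consider thin plate and Matérn penalties of order $m\ge1$, $m>d/2$, on a bounded Lipschitz domain in $\mathbb R^d$, with Gaussian errors. The results cover regression on quasi-uniform designs and a class of mildly ill-posed deconvolution problems. Let $h$ be the bandwidth. Among all estimators within a factor $1+\eta$ of minimax for every linear functional, under a bound on mean roughness, the least attainable bias relative to the Sobolev norm of order $s>m+\frac12$ is of order $h^s(\eta+h)^{m+1/2-s}$, for small $\eta$ and $h$. For $s\le2m$ this order is attained by a single small perturbation of the penalty, which does not depend on the experiment.

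**1. Introduction and summary.** From data $y_i=(Af)(t_i)+\varepsilon_i$, $i=1,\dots,n$, the method of regularization estimates $f$ by the minimizer of

$$\frac1n\sum_{i=1}^n\{y_i-(Au)(t_i)\}^2+\lambda J(u).\tag{1.1}$$

Rice and Rosenblatt (1983) studied $J(u)=\int_0^1(u'')^2$. They found that in regression the integrated squared bias for a smooth $f$ is usually of order $\lambda^{5/4}$, although the interior contributes only $\lambda^2$. They found the same phenomenon for derivatives and in circular deconvolution. Observing that splines solve minimax problems, they suggested that the boundary bias is a cost of protection against the worst case.

Several ways of reducing this bias have since been found. They leave open whether minimaxity really forces the bias, and how much efficiency its removal costs. We answer these two questions.

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. For $s\ge0$ let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s=H^s(\Omega)$, and put $\|u\|_{-s}=\sup\{\int uv:\|v\|_s\le1\}$. Fix $m\ge1$ with $m>d/2$. The penalty is

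$$J(u)=\min\Big\{\int_G|\Lambda F|^2:\ F=u\text{ on }\Omega\Big\},$$

in one of three cases:

(a) $G=\Omega$, $\Lambda=\nabla^m$, $m$ an integer;

(b) $G=\mathbb R^d$, $\Lambda=\nabla^m$, $m$ an integer (thin plate splines);

(c) $G=\mathbb R^d$, $\Lambda=(1-\Delta)^{m/2}$, $m$ real (Matérn kernels).

Let $\mathcal N$ be the null space of $J$ and $P$ the $L^2$ projection onto it. Then $J(u)\asymp\|u-Pu\|_m^2$. We use the same letter for a quadratic form and for its symmetric bilinear form.

An *experiment* consists of a number $\lambda>0$ and an observation $y=Tf+\varepsilon$. Here $T$ is a Hilbert–Schmidt operator from $H^m$ to a Hilbert space, injective on $\mathcal N$, and $\varepsilon$ is Gaussian white noise of variance $\nu^2$. In (1.1), $\|Tu\|^2=n^{-1}\sum(Au)(t_i)^2$ and $\nu^2=\sigma^2/n$. Put

$$Q=\nu^2/\lambda,\qquad \mathcal E(u)=\lambda^{-1}\|Tu\|^2+J(u).$$

The spline $g_0$ and its bias $b_0=b_0(f)=E_fg_0-f$ satisfy

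$$\mathcal E(g_0,v)=\lambda^{-1}\langle y,Tv\rangle,\qquad \mathcal E(b_0,v)=-J(f,v),\qquad v\in H^m.\tag{1.2}$$

For an estimator $g$ with values in $H^m$ and a bounded linear functional $\ell$ on $H^m$, let

$$R(g,\ell)=\sup\Big\{\int E_f\{\ell(g-f)\}^2\,d\pi(f):\ \int J(f)\,d\pi(f)\le Q\Big\},$$

where $\pi$ is a probability measure. If $g$ is linear, this is just the maximum risk over $\{J(f)\le Q\}$. The spline minimizes it among linear estimators, a result due to Speckman; see Li (1982). Because the constraint is imposed on average, the spline minimizes it among all estimators. The minimum is

$$R(\ell)=Q\sup\{\ell(u)^2:\mathcal E(u)\le1\}.\tag{1.3}$$

We call $g$ *$\eta$-minimax* if $R(g,\ell)\le(1+\eta)R(\ell)$ for every $\ell$. We measure its response to additional smoothness by

$$B_{r,s}(g)=\sup_{f\ne0}\ \|E_fg-f\|_r\big/\|f\|_s .$$

Throughout, $r$ is an integer with $0\le r\le m$, so that derivatives are included.

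We say that the experiment has *bandwidth* $h\le1$ if, for fixed $\beta\ge0$ and $C_0$ and all $u\in H^m$,

$$C_0^{-1}h^{-2m}\|u\|_0^2\ \le\ \mathcal E(u)\ \le\ C_0\{\|u\|_m^2+h^{-2m-2\beta}\|u\|_{-\beta}^2\}.\tag{1.4}$$

In Section 2 this is verified, with $h=\lambda^{1/(2m+2\beta)}$, for regression ($\beta=0$), numerical differentiation, and classes of circular and noncircular convolutions. Unless otherwise indicated, constants depend only on $\Omega$, $J$, $\beta$, $C_0$ and the Sobolev indices.

THEOREM 1. *There is $c_0>0$ with the following property. If the experiment has bandwidth $h$, $\eta\ge0$ and $\eta+h\le c_0$, then for every $s>m+\frac12$*

$$\inf\{B_{r,s}(g):\ g\text{ is }\eta\text{-minimax}\}\ \asymp\ \frac{h^{s-r}}{(\eta+h)^{s-m-1/2}}.\tag{1.5}$$

*The infimum is over all estimators, linear or not. One linear estimator attains this order for all $r$ and $s$ at once.*

For the cubic smoothing spline and $s=4$, the least integrated squared bias is therefore of order

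$$\lambda^2\big/(\eta+\lambda^{1/4})^3 .$$

At $\eta=0$ this is the rate of Rice and Rosenblatt. In general there are three regimes.

- If $\eta=O(h)$, the boundary bias $h^{m+1/2-r}$ cannot be improved in order.
- Its order can be improved as soon as $\eta/h\to\infty$.
- The order $h^{s-r}$ is attainable exactly when $\eta$ stays bounded away from zero.

So their suggestion is correct, since every asymptotically efficient sequence of estimators falls short of the order $h^{s-r}$. On the other hand, any fixed loss of efficiency, however small, is enough to reach it.

For linear estimators there is also an exact formula, valid in every experiment.

THEOREM 2. *Let $\mathcal F\supset\mathcal N$ be a finite dimensional subspace of $H^m$, and suppose that*

$$\rho^2=\sup\{\mathcal E(b_0(f)):f\in\mathcal F,\ J(f)\le1\}<1.$$

*The least $\eta$ for which a linear $\eta$-minimax estimator can be unbiased on $\mathcal F$ is $\rho^2/(1-\rho^2)$. It is attained by the partial spline, whose penalty is $\min_{v\in\mathcal F}J(u-v)$.*

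Rice and Rosenblatt made their remark about exact interpolation as well. Call a design *quasi-uniform* if, for a fixed $\kappa$, its points are at least $\kappa^{-1}n^{-1/d}$ apart and every point of $\Omega$ is within $\kappa n^{-1/d}$ of one of them. Constants may then depend on $\kappa$. Let $Z$ be the subspace of $H^m$ vanishing on the design. Call an arbitrary map $(f(t_i))_{i\le n}\mapsto g\in H^m$ *$\eta$-optimal* if, for all $f$ and $\ell$,

$$\{\ell(g-f)\}^2\le(1+\eta)\,J(f)\,\sup\{\ell(v)^2:v\in Z,\ J(v)\le1\}.\tag{1.6}$$

The natural spline interpolant is $0$-optimal, and no method has a smaller bound (Golomb and Weinberger, 1959).

THEOREM 3. *Let $m>(d+1)/2$, let the design be quasi-uniform, and put $h=n^{-1/d}$. If $\eta+h$ is small and $s>m+\frac12$, the infimum of $\sup_f\|g-f\|_r/\|f\|_s$ over all $\eta$-optimal methods has the order (1.5).*

The restriction on $m$ cannot simply be dropped, as piecewise linear interpolation with nodes at both ends of an interval shows.

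The estimator of Theorem 1 is a partial spline whose regressors depend on $h$. Up to order $2m$, one fixed penalty does as well.

THEOREM 4. *For $0<\eta\le1$ there is a quadratic form $J'$, depending only on $\Omega$, $J$ and $\eta$, with $|J'-J|\le(\eta/2)^{1/2}J$, whose regularized estimator $g$ has the following properties.*

(i) *It is $\eta$-minimax in every experiment.*

(ii) *In every experiment with bandwidth $h$, $B_{r,s}(g)\le Ch^{s-r}(\eta+h)^{m+1/2-s}$ for $m+\frac12<s\le2m$.*

(iii) *There is an operator $L$, bounded from $H^{s+2m}$ to $H^s$ for all $s\ge0$, with the following property. If $T$ is the inclusion into $L^2(\Omega)$, then for every $f\in C^\infty(\bar\Omega)$ and every $N$,*

$$E_fg=f-\lambda Lf+\dots+(-\lambda L)^{N-1}f+O(\lambda^N)\quad\text{uniformly on }\bar\Omega.\tag{1.7}$$

Thus no boundary layer appears at any order. For infinitely smooth $f$ the perturbation can be small in a much stronger sense. In case (c), $g_0$ is the posterior mean when $Q^{-1/2}f$ has the Matérn prior $\mu$, the centered Gaussian measure with Cameron–Martin norm $J^{1/2}$.

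THEOREM 5. *In case (c), for every $\epsilon>0$ there is a centered Gaussian prior $\mu'$, equivalent to $\mu$ and within $\epsilon$ of it in total variation, whose posterior mean $g$ satisfies*

$$\|E_fg-f\|_r\le C_{f,\epsilon}\,h^{2m-r}$$

*for every $f\in C^\infty(\bar\Omega)$ and every experiment with bandwidth $h$. It also has an expansion (1.7), with $L$ mapping $C^\infty(\bar\Omega)$ into itself. Under $\mu$, the function $f(x)=e^{x_1}$ has $\|b_0\|_r\ge ch^{m+1/2-r}$ for small $h$.*

The exponent $m+\frac12$ for the spline itself is known in many cases. Besides Rice and Rosenblatt, see Utreras (1988) for regularization, and Johnson (2004) and Löhndorf and Melenk (2017) for thin plate interpolation. The boundary conditions behind it are discussed by Neubauer (1988) and by Karvonen, Santin and Wenzel (2025). Eubank and Speckman (1991) reduced the bias by adding regressors, and Oehlert (1992) by relaxing the penalty near the ends.

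Our $\eta$ is the uniform relative efficiency loss used in kriging by Stein (1990). His theory shows that equivalent Gaussian measures predict asymptotically equally well under the model. Theorem 5 shows that their biases at smooth functions can still differ by a power of $h$.

Optimizing a second criterion subject to near-minimaxity goes back to Hodges and Lehmann (1952). Low (1995) and Derumigny and Schmidt-Hieber (2023) proved trade-offs between bias and variance for arbitrary estimators. We know of no earlier lower bound relating boundary bias to efficiency, even for linear estimators.

The results have some limits. Theorems 1 and 3 give orders and not constants. Minimaxity refers to linear functionals and not to integrated loss. For nonlinear estimators the proof uses the averaged constraint, and it finds the bias at functions with $J(f)\le(\eta+h)Q$; for linear estimators neither point matters.

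Section 3 shows that a nearly minimax estimator has nearly the mean of the spline. Section 4 shows that $J$ couples frequencies $\omega$ and $1/h$ with strength of order exactly $(\omega h)^{1/2}$. Section 5 compares this strength with $\eta^{1/2}$. In Section 6 we obtain the new penalties by deleting the weak couplings.

**2. Examples.** Rychkov (1999) constructed a linear extension operator $X$ that is bounded from $H^\tau(\Omega)$ to $H^\tau(\mathbb R^d)$ for every real $\tau$. Here $H^\tau(\Omega)$ is the space of restrictions, so that $\|u\|_{H^{-\tau}(\Omega)}\le C\|u\|_{-\tau}$ for $\tau>0$. In particular the norms $\|\cdot\|_s$, $s\in\mathbb R$, form an interpolation scale. Splitting the Fourier transform of $Xu$ at $|\xi|=1/h$ gives

$$\|u\|_0\le C\{h^{-\tau}\|u\|_{H^{-\tau}(\Omega)}+h^m\|u\|_m\},\qquad 0<h\le1,\ \tau\ge0.\tag{2.1}$$

For a quasi-uniform design write $\|u\|_{(n)}^2=n^{-1}\sum u(t_i)^2$. If $\tau>d/2$ and $n$ is large, then

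$$\|u\|_0\le C\{\|u\|_{(n)}+n^{-\tau/d}\|u\|_\tau\},\qquad \|u\|_{(n)}\le C\{\|u\|_0+n^{-\tau/d}\|u\|_\tau\}.\tag{2.2}$$

The first is the sampling inequality of Arcangéli, López de Silanes and Torrens (2007). The second is the rescaled Sobolev embedding.

For regression take $\tau=m$, and recall that $\|u\|_m^2\le C\{J(u)+\|u\|_0^2\}$. We obtain (1.4) with $\beta=0$ and $h=\lambda^{1/(2m)}$, whenever $h$ is small and $h\ge n^{-1/d}$.

Next suppose that, for some $\beta>0$ and all $0<h\le1$,

$$\|Au\|_0\le C\|u\|_{-\beta},\qquad\|Au\|_\beta\le C\|u\|_0,\qquad\|u\|_0\le C\{h^{-\beta}\|Au\|_0+h^m\|u\|_m\}.\tag{2.3}$$

If $Af$ is observed in white noise, (1.4) follows for small $h=\lambda^{1/(2m+2\beta)}$. It also follows for samples on a quasi-uniform design, provided that $\beta>d/2$ and $n^{1/d}h$ exceeds a constant. Indeed, (2.2) with $\tau=\beta$ introduces only the term $n^{-\beta/d}\|u\|_0$. This is absorbed in the left inequality of (1.4), and is bounded by means of (2.1) in the right one.

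Conditions (2.3) hold in each of the following cases.

- Integration on $(0,1)$, with $\beta=1$.
- Circular convolution on $(0,1)$, with Fourier coefficients $|w_k|\asymp(1+|k|)^{-\beta}$.
- The noncircular convolution $Au(x)=\int_\Omega w(x-z)u(z)\,dz$, $x\in\Omega$, when $\operatorname{Re}\hat w(\xi)\asymp|\hat w(\xi)|\asymp(1+|\xi|)^{-\beta}$.

The first two inequalities of (2.3) are immediate in each case. The third follows from (2.1). In the first two cases we use $\|u\|_{H^{-\beta}(\Omega)}\le C\|Au\|_0$, and in the last we use $\|u\|_{-\beta/2}^2\le C\int uAu\le C\|Au\|_0\|u\|_0$. Kernels whose transforms have zeros are not covered by this verification.

Finally we evaluate the price in Theorem 2 for the cubic spline on $(0,1)$ in white noise, with $h=\lambda^{1/4}$. For $f\in C^4$, integration by parts gives

$$J(f,v)=f''(1)v'(1)-f''(0)v'(0)+O(\|v\|_\infty),\qquad\|v\|_\infty^2\le Ch^3\mathcal E(v).$$

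The boundary layer of Rice and Rosenblatt is $k(t)=h^2e^{-x}(\sin x-\cos x)$, where $x=t/(\sqrt2h)$. It satisfies $\lambda k''''+k=0$, $k''(0)=-1$ and $k'''(0)=0$. Hence $\mathcal E(k,v)=v'(0)$ up to an exponentially small functional. Since $k'(0)=\sqrt2h$, (1.2) yields

$$\mathcal E(b_0)=\sqrt2\,h\{f''(0)^2+f''(1)^2\}+O(h^2).$$

Over polynomials $u$ of degree at most $p-2$, the Legendre expansion shows that the maximum of $\{u(0)^2+u(1)^2\}/\int u^2$ is $p(p-1)$. So for fixed $p\ge2$, the least loss at which a linear smoother can reproduce polynomials of degree $p$ is

$$\eta\sim\sqrt2\,p(p-1)\,\lambda^{1/4},\qquad\lambda\to0.$$

The proof of Theorem 2 shows that this loss is incurred by a functional that is asymptotically a combination of the two end slopes.

**3. Nearly minimax estimators.** In this section we divide $f$, $y$ and $g$ by $Q^{1/2}$, so that in the proofs $Q=1$ and $\nu^2=\lambda$.

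Write $\ell=\mathcal E(k,\cdot)$ and normalize so that $\mathcal E(k)=1$. Put $p=J(k)$ and $q=1-p$. By (1.2),

$$\ell(g_0-f)=S-J(k,f),\qquad S=\lambda^{-1}\langle y-Tf,Tk\rangle.\tag{3.1}$$

The variable $S$ is the score in the direction $k$, and its variance is $q$. Thus $R(g_0,\ell)=q+p=1$.

Conversely, suppose $p>0$ and let $f=\theta k$ with $\theta\sim N(0,t/p)$. This is the hardest one-dimensional subproblem, in the sense of Donoho (1994). The mean of $J(f)$ is $t$, and the Bayes risk for estimating $\ell(f)=\theta$ is

$$\frac{t}{p+qt}=1+p(t-1)-\frac{pq(t-1)^2}{p+qt}.\tag{3.2}$$

Taking $t=1$ proves (1.3). If $p=0$, let the variance of $\theta$ tend to infinity instead.

LEMMA 1. *Let $0<\eta\le1$ and let $g$ be any $\eta$-minimax estimator. If $J(f)\le\eta Q$, then*

$$\mathcal E(E_fg-E_fg_0)^{1/2}\le85\,\eta\,Q^{1/2}.$$

A comparison of Bayes risks alone would give $\eta^{1/2}$ in place of $\eta$, which is too weak for our purpose. We use a differential inequality of the kind introduced by Hodges and Lehmann (1951).

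Fix $k$ as above with $p>0$. Let $\Psi(t)$ be the supremum of the average risk of $\ell(g)$ over priors with $\int J\,d\pi\le t$. The function $\Psi$ is nonnegative, nondecreasing and concave, and $\Psi(1)\le1+\eta$. Hence for some $\gamma\ge0$,

$$\Psi(t)\le1+\eta+\gamma(t-1),\qquad t\ge0.\tag{3.3}$$

Also $\Psi(t)$ is at least (3.2). Comparison at $t=1\pm\eta^{1/2}/2$ gives $|\gamma-p|\le3\eta^{1/2}$, and so $\gamma\le4$.

Put

$$f_\theta=f+\theta k,\qquad x=p^{-1/2}J(k,f_\theta)=x_0+p^{1/2}\theta .$$

Then $x_0^2\le J(f)\le\eta$, and $J(f_\theta)=x^2+J(f)-x_0^2\le x^2+\eta$. Let $D(x)=E_{f_\theta}\ell(g-g_0)$. By (3.3) the second moments are $O(1+x^2)$. So $D$ grows at most linearly, and differentiation in the Gaussian shift family gives

$$p^{1/2}D'(x)=E_{f_\theta}\{\ell(g-g_0)S\}.$$

Expand the risk of $\ell(g)$ about (3.1), and discard the nonnegative term $E_{f_\theta}\{\ell(g-g_0)\}^2$. Using (3.3) for the point mass at $f_\theta$, we obtain

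$$1+p(x^2-1)+2p^{1/2}\{D'(x)-xD(x)\}\le1+\eta+\gamma(x^2+\eta-1).$$

Let $\varphi$ be the standard normal density and put

$$H(x)=\{2p^{1/2}D(x)+(\gamma-p)x\}\varphi(x).$$

The inequality implies $H'\le5\eta\varphi$. Since $H$ vanishes at both $-\infty$ and $+\infty$, it follows that $|H|\le5\eta$. At $x=x_0$ this gives

$$2p^{1/2}|D(x_0)|\le5\eta/\varphi(1)+3\eta\le24\eta.$$

Removing the normalization, we have shown that whenever $J(k)>0$,

$$|E_f\,\mathcal E(k,g-g_0)|\le12\,\eta\,\mathcal E(k)\big/J(k)^{1/2}.\tag{3.4}$$

Since $T$ is compact, there is $k_1$ with $\mathcal E(k_1)=1$ and $J(k_1)\ge\frac12$. Given any $k$ with $\mathcal E(k)=1$, choose the sign of $k_1$ so that $J(k,k_1)\ge0$. Apply (3.4) to $k+k_1$ and to $k_1$, and subtract. The left side of (3.4) for $k$ is then at most $12\sqrt2(4+1)\eta\le85\eta$. This proves the lemma, and shows that $E_fg$ exists as a weak mean in $H^m$.

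The next lemma is a converse for regularized estimators. It is a variant of the Kantorovich bound for projection with the wrong inner product (Cleveland, 1971).

LEMMA 2. *Let $J'$ be a nonnegative quadratic form such that, for some $\rho<1$ and all $u,v\in H^m$,*

$$|J(u,v)-J'(u,v)|\le\rho\,J(u)^{1/2}\mathcal E(v)^{1/2}.\tag{3.5}$$

*Then the estimator $g$ with penalty $J'$ is $\eta$-minimax with $\eta=\rho^2/(1-\rho^2)$. Its bias $b$ at $f$ satisfies*

$$(1-\rho)\,\mathcal E(b)\le|J'(f,b)|.\tag{3.6}$$

Put $\mathcal E'=\mathcal E-J+J'$. By (3.5), $\mathcal E'\ge(1-\rho)\mathcal E$. So $g$ is well defined, and (3.6) follows from the analogue of (1.2).

Write $\ell=\mathcal E'(k,\cdot)$ with $\mathcal E(k)=1$. By (3.5) there is $z$ with $J(z)\le\rho^2$ and $J(\cdot,z)=(J-J')(\cdot,k)$. Put $t=J(k,z)$. The variance of $\ell(g)$ is $\lambda^{-1}\|Tk\|^2$, and its bias is $-J(f,k-z)$. Hence $R(g,\ell)\le1-2t+\rho^2$. On the other hand $R(\ell)\ge\ell(k)^2=(1-t)^2$. The lemma follows from the identity

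$$(1-t)^2-(1-\rho^2)(1-2t+\rho^2)=(t-\rho^2)^2.$$

We can now derive Theorem 2. By (1.2), $\rho$ is the least constant for which

$$|J(u,v)|\le\rho\,J(u)^{1/2}\mathcal E(v)^{1/2},\qquad u\in\mathcal F,\ v\in H^m.\tag{3.7}$$

For the partial spline, $(J-J')(u,v)=J(u_{\mathcal F},v)$, where $u_{\mathcal F}$ is a $J$-orthogonal projection of $u$ on $\mathcal F$. So (3.5) holds. The estimator is unbiased on $\mathcal F$ by (3.6).

For the lower bound, suppose $\rho>0$. Take $f\in\mathcal F$ with $J(f)=1$ and $\mathcal E(b_0)=\rho^2$. Let $\ell=\mathcal E(b_0,\cdot)$, so that $R(\ell)=\rho^2$. If $g$ is linear, then $\ell(g)=\langle c,y\rangle$ for some $c$, with bias functional $e(u)=\langle c,Tu\rangle-\ell(u)$. If $e(f)=0$, then

$$\rho^2=\ell(b_0)=\langle c,Tb_0\rangle-e(b_0+\rho^2f).$$

Now $R(g,\ell)=\lambda\|c\|^2+\sup_{J(u)\le1}e(u)^2$, and $J(f,b_0)=-\rho^2$. The Cauchy–Schwarz inequality gives

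$$\rho^4\le R(g,\ell)\{\lambda^{-1}\|Tb_0\|^2+J(b_0+\rho^2f)\}=R(g,\ell)(\rho^2-\rho^4).$$

Thus $R(g,\ell)\ge R(\ell)/(1-\rho^2)$, and Theorem 2 is proved.

**4. The penalty near the boundary.** We first need a substitute for trigonometric polynomials that carries no boundary conditions.

LEMMA 3. *For $\omega\ge1$ there is a space $V_\omega\supset\mathcal N$, of dimension at most $C\omega^d$, whose $L^2$ projection $\Pi_\omega$ satisfies*

$$\|u-\Pi_\omega u\|_\tau\le C\omega^{\tau-s}\|u\|_s,\qquad0\le\tau\le s,\tag{4.1}$$

$$\|\Pi_\omega u\|_\tau\le C\omega^{\tau-s}\|u\|_s,\qquad\tau\ge\max(s,0),\ s\in\mathbb R.\tag{4.2}$$

Let $Ku$ be $Pu$ plus the restriction to $\Omega$ of the part of $X(u-Pu)$ with frequencies $|\xi|\le\omega$. Then $I-K$ annihilates $\mathcal N$ and satisfies the bound (4.1). For $\tau\ge0$ we have $\|Ku\|_\tau\le C\omega^\tau\|u\|_0$. Since $X$ is bounded in negative norms, we also have $\|Ku\|_0\le C\omega^\tau\|u\|_{-\tau}$. By duality the $L^2$ adjoint satisfies $\|K^*u\|_\tau\le C\omega^\tau\|u\|_0$.

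Put $W=(I-K)^*(I-K)$. It follows that $W$ satisfies the bound (4.1), and that $I-W=K+K^*(I-K)$ maps $L^2$ into $H^\tau$ with norm $O(\omega^\tau)$. Let $\Pi_\omega$ be the spectral projection of $W$ for $[0,\frac12]$. There are functions $\psi_1,\psi_2$, bounded by $2$, such that

$$\Pi_\omega=(I-W)\psi_1(W),\qquad I-\Pi_\omega=W+(I-W)\psi_2(W)W.$$

These identities give (4.1), and (4.2) for $s=0$. The case $s<0$ of (4.2) follows by duality from $\Pi_\omega=\Pi_\omega^2$. The case $s=\tau$ follows from (4.1), and the remaining cases by interpolation.

Finally, $\|v\|_1\le C\omega\|v\|_0$ on $V_\omega$. The singular values of the embedding $H^1\subset L^2$ are $O(j^{-1/d})$, so the dimension is $O(\omega^d)$. This proves the lemma.

Write

$$[u]_+=(\|u\|_m\|u\|_{m+1})^{1/2},\qquad[v]_-=(\|v\|_{m-1}\|v\|_m)^{1/2}.$$

LEMMA 4. *We have $|J(u,v)|\le C[u]_+[v]_-$. Moreover, for $s>m+\frac12$ and $\omega\ge1$,*

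$$|J(u,v)|\le C\{\omega^{1/2}\|u\|_m+\omega^{m+1/2-s}\|u\|_s\}[v]_-.\tag{4.3}$$

The proof uses the localized translations of Savaré (1998). Choose finitely many $\chi_i\in C_c^\infty(\mathbb R^d)$, with $0\le\chi_i\le1$ and sum one on $\bar\Omega$. Choose open truncated cones $\Gamma_i$ with vertex $0$ such that $(\Omega\cap\operatorname{supp}\chi_i)+\Gamma_i\subset\Omega$. For $z\in\Gamma_i$ let

$$UF=\chi_iF(\cdot+z)+(1-\chi_i)F.$$

The restriction of $UF$ to $\Omega$ depends only on that of $F$. Convexity and a change of variable give

$$\int_G|UF|^2\le(1+C|z|)\int_G|F|^2,$$

both for $G=\Omega$ and for $G=\mathbb R^d$. Further,

$$\Lambda UF=U\Lambda F+[\Lambda,\chi_i]\{F(\cdot+z)-F\},$$

and the commutator has order $m-1$.

Given $v$, take $F=Xv$ in case (a), and the minimizing extension of $v$ in cases (b) and (c). The commutator term then has $L^2$ norm at most $C|z|\|v\|_m$. In case (b) this uses Poincaré's inequality on a ball containing $\bar\Omega$ and the supports involved. Thus the inner product $J_1=J+\|\cdot\|_0^2$, which is equivalent to that of $H^m$, satisfies

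$$J_1(Uv)\le(1+C|z|)J_1(v).$$

The $J_1$-adjoint $U^*$ has the same norm as $U$. Consequently

$$J_1(u-U^*u)\le2J_1(u,u-Uu)+C|z|J_1(u)\le C|z|\,[u]_+^2,$$

and therefore $|J_1(u,v-Uv)|\le C|z|^{1/2}[u]_+\|v\|_m$.

Take probability densities $\phi_i\in C_c^\infty(\Gamma_i)$. For $0<a\le1$ put $M_av=\sum_i\chi_i\int v(\cdot+az)\phi_i(z)\,dz$. Averaging over $z$ and summing over $i$, we obtain, for some $C_1\ge1$,

$$|J_1(u,v-M_av)|\le Ca^{1/2}[u]_+\|v\|_m,\qquad\|M_av\|_{m-1}+a\|M_av\|_m\le C_1\|v\|_{m-1}.$$

For $v\ne0$ let $a=4C_1^2\|v\|_{m-1}/\|v\|_m$. If $a\le1$, put $v_1=M_av$. If $a>1$, then $\|v\|_m\le C[v]_-$, and we put $v_1=0$. In either case

$$|J_1(u,v-v_1)|\le C[u]_+[v]_-,\qquad[v_1]_-\le\tfrac12[v]_-,\qquad\|v_1\|_m\le\tfrac14\|v\|_m.$$

Iterating and summing proves the first assertion for $J_1$, and hence for $J$.

For (4.3), apply the first assertion to the terms of

$$u=\Pi_\omega u+\sum_{j\ge1}(\Pi_{2^j\omega}-\Pi_{2^{j-1}\omega})u.$$

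By Lemma 3, the first term has $[\cdot]_+\le C\omega^{1/2}\|u\|_m$, and the $j$th has $[\cdot]_+\le C(2^j\omega)^{m+1/2-s}\|u\|_s$. This completes the proof.

The next lemma shows that the half derivative in Lemma 4 is sharp at every pair of scales.

LEMMA 5. *There is $c_1>0$ such that, if $\omega\ge1$ and $0<a\le c_1/\omega$, there are $f\in C^\infty(\bar\Omega)$ and $v\in H^m$ with*

$$\|f\|_s\le C_s\omega^{s-m}\ \ (s\ge m),\qquad\|v\|_m\le C,\qquad\|v\|_0\le Ca^m,\qquad J(f,v)\ge c(\omega a)^{1/2}.$$

*In cases (b) and (c), $f$ is a multiple of $e^{\omega x_1}$ that does not depend on $a$.*

Consider cases (b) and (c) first. Normalize $f$ by $\|f\|_0=\omega^{-m}$. Then $\|f\|_s\asymp\omega^{s-m}$ for integers $s\ge0$. The interpolation inequalities extend this to all $s\ge0$. It follows that $J(f)\asymp1$; in case (b) use $J(f)\ge\int_\Omega|\nabla^mf|^2=1$.

Let $F$ be the minimizing extension of $f$, and on $\Omega$ put

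$$v_0=e^{\omega a}f-F(\cdot+ae_1).$$

This function vanishes at distance more than $a$ from the boundary. Translation invariance gives $J(e^{\omega a}f-v_0)\le J(f)$, that is,

$$2e^{\omega a}J(f,v_0)\ge(e^{2\omega a}-1)J(f)+J(v_0).$$

Hence $J(v_0)>0$. By the inequality of the arithmetic and geometric means, $v=v_0/J(v_0)^{1/2}$ satisfies

$$J(f,v)\ge\{(1-e^{-2\omega a})J(f)\}^{1/2}\ge c(\omega a)^{1/2}.$$

To bound $v$, fix an integer $N\ge m$. For small $a$ there is $z_i$ with $|z_i|\le Ca$ such that the balls of radius $2a$ about $z_i,2z_i,\dots,Nz_i$ lie in $\Gamma_i$. For $x\in\Omega\cap\operatorname{supp}\chi_i$ we then have $v(x+jz_i)=0$, $j=1,\dots,N$. So $v(x)$ is, up to sign, the $N$th difference of $Xv$ with step $z_i$. By Plancherel's theorem, $\|v\|_0\le Ca^m\|v\|_m$. Since $\|v\|_m^2\le C(1+\|v\|_0^2)$, both bounds on $v$ follow when $c_1$ is small.

In case (a), rotate and translate so that, near the boundary point $0$, $\Omega$ is the region above the graph of a function of $x'=(x_1,\dots,x_{d-1})$ with Lipschitz constant $L_0$. Let $f(x)=\omega^{d/2-m}\phi(\omega x)$, where $\phi\in C_c^\infty$ equals $x_d^m/m!$ on the unit ball.

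Let $\zeta(x)=\zeta_1(x')\zeta_2(x_d)$ be smooth with compact support. Here $\zeta_1$ is a probability density on the unit ball, and $\zeta_2^{(m-1)}=-1$ on $[-L_0,L_0]$. Choose $N\asymp(\omega a)^{1-d}$ boundary points $z_j$ within $c/\omega$ of $0$, with the $z_j'$ at least $3a$ apart. (If $d=1$, take $N=1$ and omit $\zeta_1$.) Put

$$v(x)=N^{-1/2}a^{m-d/2}\sum_j\zeta\{(x-z_j)/a\}.$$

For small $c$ and $c_1$ the supports are disjoint, and they lie in the coordinate patch and in the ball of radius $1/\omega$. The norm bounds follow by scaling. Integration in $x_d$ gives

$$J(f,v)=\omega^{d/2}\int_\Omega\partial_d^mv=N^{1/2}(\omega a)^{d/2}\asymp(\omega a)^{1/2},$$

and the lemma is proved.

**5. The trade-off.** Suppose that the experiment has bandwidth $h$. The left inequality of (1.4) and interpolation give

$$\|v\|_\tau\le Ch^{m-\tau}\mathcal E(v)^{1/2}\quad(0\le\tau\le m),\qquad[v]_-\le Ch^{1/2}\mathcal E(v)^{1/2}.\tag{5.1}$$

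LEMMA 6. *There is $c_2>0$ such that, if $1\le\omega\le c_2/h$, the function $f$ of Lemma 5 satisfies*

$$\|b_0(f)\|_r\ge c\,h^{m-r}(\omega h)^{1/2}.$$

Take $a=h$ in Lemma 5, and put $v'=v-\Pi_{\theta/h}v$, where $h\le\theta\le1$. By (4.2), $[\Pi_{\theta/h}v]_-\le C\theta^{m-1/2}h^{1/2}$. Also $[f]_+\le C\omega^{1/2}$. By Lemma 4 we may therefore fix $\theta$ so small that $J(f,v')\ge c(\omega h)^{1/2}$. We take $c_2=\min(c_1,\theta)$.

By (4.1) and its dual, $\|v'\|_m\le C$ and $\|v'\|_{-\beta}\le Ch^{m+\beta}$. So (1.4) gives $\mathcal E(v')\le C$. It follows from (1.2) that

$$\mathcal E(b_0)\ge c\,\omega h.\tag{5.2}$$

Put $\psi(\tau)=h^{\tau-m}\|b_0\|_\tau/\mathcal E(b_0)^{1/2}$. By (5.1), $\psi\le C$ on $[0,m]$. Lemma 4 gives

$$\mathcal E(b_0)=-J(f,b_0)\le C\{\omega h\,\psi(m-1)\psi(m)\,\mathcal E(b_0)\}^{1/2}.$$

With (5.2), this shows that $\psi(m-1)$ and $\psi(m)$ are bounded below. If $r<m-1$, interpolate the norm of order $m-1$ between those of orders $r$ and $m$. If $m-1<r<m$, then $m>1$, and we interpolate it between orders $0$ and $r$. In each case $\psi(r)\ge c$, and (5.2) completes the proof.

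We turn to the lower bound in Theorem 1. Let $g$ be $\eta$-minimax. Put $\delta=\eta+h$ and $\omega=K_0\delta/h$, with a constant $K_0\ge1$ to be chosen. Let $f$ be the function of Lemma 6, so that $J(f)\le C_2$. Put $f_*=\alpha f$, where $\alpha^2=\delta Q/C_2$.

Since $g$ is also $\delta$-minimax, Lemma 1 and (5.1) give

$$\|E_{f_*}g-E_{f_*}g_0\|_r\le C\alpha h^{m-r}\delta^{1/2},$$

whereas Lemma 6 gives

$$\|E_{f_*}g_0-f_*\|_r\ge c\alpha h^{m-r}(K_0\delta)^{1/2}.$$

Neither constant depends on $K_0$. Fix $K_0$ so that the second bound is at least twice the first, and take $c_0\le c_2/K_0$. Since $\|f_*\|_s\le C\alpha\omega^{s-m}$, we conclude that

$$B_{r,s}(g)\ge c\,h^{m-r}\delta^{1/2}\omega^{m-s}\ge c'\,h^{s-r}\delta^{m+1/2-s}.$$

For the upper bound, let $u\in V_\omega$. Then $u-Pu\in V_\omega$, and (4.2) gives $[u-Pu]_+\le C\omega^{1/2}J(u)^{1/2}$. By Lemma 4 and (5.1), inequality (3.7) holds for $\mathcal F=V_\omega$ with $\rho^2=C_3\omega h$.

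Suppose first that $\eta\ge2C_3h$. Take $\omega=\eta/(2C_3h)$, and let $g$ be the partial spline for $V_\omega$, with penalty $J'$ and bias $b$. Then $\rho^2=\eta/2\le\frac12$, so $g$ is $\eta$-minimax by Lemma 2. With $f_1=f-\Pi_\omega f$ we have $J'(f,b)=J'(f_1,b)$. Hence (3.5), (4.1), (4.3) and (5.1) give

$$|J'(f,b)|\le|J(f_1,b)|+\rho J(f_1)^{1/2}\mathcal E(b)^{1/2}\le Ch^{1/2}\omega^{m+1/2-s}\|f\|_s\,\mathcal E(b)^{1/2}.$$

By (3.6) and (5.1),

$$B_{r,s}(g)\le Ch^{m+1/2-r}\omega^{m+1/2-s},$$

which is of the order (1.5).

If $\eta<2C_3h$, use the spline itself. Then (4.3) with $\omega=1$ gives $B_{r,s}(g_0)\le Ch^{m+1/2-r}$ in the same way. This proves Theorem 1.

For Theorem 3 we repeat these arguments with $J$ on the space $Z$ in place of $\mathcal E$ on $H^m$. Inequalities (5.1) hold on $Z$ by (2.2). Let $g_0$ now be the natural interpolant. It is $J$-orthogonal to $Z$, so its error $b_0=g_0-f$ lies in $Z$ and satisfies $J(b_0,v)=-J(f,v)$ for $v\in Z$. Three steps need replacing.

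First we replace Lemma 1. By duality, (1.6) says that $g-f\in Z$ and $J(g-f)\le(1+\eta)J(f)$. Put $u=g-g_0$. Apply the last inequality, with $\delta=\eta+h$ in place of $\eta$, to the function $g_0-u/\delta$, which has the same data as $f$. It simplifies to

$$J(u)\le\delta J(g_0)\le\delta J(f).$$

This is the bound that was drawn from Lemma 1, and it holds here at every amplitude.

Second we replace Lemma 2. Let $g$ be the interpolant minimizing $J'$, where (3.5) holds for $v\in Z$. Its error satisfies (3.6). Moreover $J(u)=(J-J')(g,u)$, so that $J(u)\le\rho^2\{J(g_0)+J(u)\}$. Thus $J(u)\le\eta J(g_0)$ with $\eta=\rho^2/(1-\rho^2)$. The triangle and Cauchy–Schwarz inequalities now give

$$J(g-f)\le(1+\eta)\{J(g_0)+J(g_0-f)\}=(1+\eta)J(f).$$

Third, the test function in Lemma 6 must lie in $Z$. Take $a=\theta h$ in Lemma 5, with $\theta\le\kappa^{-1}$. The rescaled Sobolev embedding gives

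$$\sum_iv(t_i)^2\le Ca^{-d}\{\|v\|_0^2+a^{2m}\|v\|_m^2\}\le Ca^{2m-d}.$$

Let $\tilde v$ interpolate $v$ by disjoint smooth bumps of width comparable to $h$. Then $\|\tilde v\|_\tau\le C\theta^{m-d/2}h^{m-\tau}$ for $0\le\tau\le m$. By Lemma 4,

$$J(f,v-\tilde v)\ge(c\,\theta^{1/2}-C\theta^{m-d/2})(\omega h)^{1/2}.$$

Since $m-d/2>\frac12$, a small fixed $\theta$ yields (5.2). The rest of the proof is unchanged, and Theorem 3 follows.

**6. Penalties without boundary effects.** We expand $J$ by scales and discard the interactions between distant ones. Similar truncations are used to compress operators in wavelet bases (Beylkin, Coifman and Rokhlin, 1991).

Let $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\ge1$. Put

$$u_j=\max\{2^{-j\tau}\|\Delta_ju\|_\tau:\ \tau=m-1,\,m,\,m+1\}.$$

Lemma 3 gives $u_j\le C_s2^{-js}\|u\|_s$ for every real $s$. The real interpolation spaces with second index $2$ between weighted $\ell^\infty$ spaces of distinct exponents are weighted $\ell^2$ spaces (Bergh and Löfström, 1976, Theorem 5.6.1). Hence

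$$\sum_j2^{2js}u_j^2\le C_s\|u\|_s^2,\qquad s\in\mathbb R.\tag{6.1}$$

Applying Lemma 4 with the lower frequency in the first place gives

$$|J(\Delta_ju,\Delta_kv)|\le C\,2^{-|j-k|/2}\,2^{(j+k)m}u_jv_k.\tag{6.2}$$

The sum of the forms $J(\Delta_ju,\Delta_kv)$ over all $j$ and $k$ converges absolutely to $J(u,v)$. Each is unchanged when an element of $\mathcal N$ is added to $u$ or $v$.

To prove Theorem 4, define

$$J'(u,v)=\sum_{|j-k|\le M}J(\Delta_ju,\Delta_kv).\tag{6.3}$$

By (6.1), (6.2) and Young's inequality for sequences,

$$|(J-J')(u,v)|\le C_42^{-M/2}J(u)^{1/2}J(v)^{1/2}.$$

Let $M\ge0$ be the least integer with $C_42^{-M/2}\le(\eta/2)^{1/2}$, so that $2^M\le C/\eta$. Then $J'$ is nonnegative, and (i) follows from Lemma 2.

Next write $2^{(j+k)m}=2^{js}\,2^{k(2m-s)}\,2^{(k-j)(s-m)}$. For every $s>m+\frac12$ the same estimates give

$$|J'(f,v)|\le C\eta^{m+1/2-s}\|f\|_s\|v\|_{2m-s}.\tag{6.4}$$

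If $s\le2m$, then (3.6) and (5.1) yield $B_{r,s}(g)\le Ch^{s-r}\eta^{m+1/2-s}$. This is (ii) when $\eta\ge h$. When $\eta<h$, use instead the bound

$$|J'(f,b)|\le|J(f,b)|+\{\eta J(f)J(b)\}^{1/2}\le Ch^{1/2}\|f\|_s\,\mathcal E(b)^{1/2},$$

which follows from (4.3) with $\omega=1$.

For $s\ge2m$, (6.4) says that $J'(f,v)=\int vLf$ with $\|Lf\|_{s-2m}\le C_\eta\|f\|_s$. Suppose that $T$ is the inclusion into $L^2$, and write $E_fg=S_\lambda f$. The normal equations give $S_\lambda(f+\lambda Lf)=f$. By iteration,

$$S_\lambda f=\sum_{k<N}(-\lambda L)^kf+(-\lambda)^NS_\lambda L^Nf.$$

The operator $S_\lambda$ is a contraction both for $\|\cdot\|_0$ and for $J'$. It is therefore bounded on $H^m\subset C(\bar\Omega)$, uniformly in $\lambda$. This proves (1.7) and completes the proof of Theorem 4.

The same identity gives $(I-S_\lambda)^k=\lambda^kS_\lambda^kL^k$ on $H^{2km}$. So in white noise, smoothing the residuals $k-1$ further times leaves an $L^2$ bias of order $\lambda^k\|f\|_{2km}$, for every $k$.

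For Theorem 5, retain in (6.3) instead the pairs with

$$k\le(d+2)j+M\quad\text{and}\quad j\le(d+2)k+M.$$

A discarded term with $j<k$ has rank at most $C2^{jd}$. By (6.2), its norm relative to $J$ is at most $C2^{(j-k)/2}$. Therefore $J'(u,v)=J(u+Yu,v)$, where $Y$ is self-adjoint for $J$ and

$$\|Y\|_{\rm HS}\le C\sum_j\ \sum_{k>(d+2)j+M}2^{(jd+j-k)/2}\le C2^{-M/2}.$$

For large $M$, let $\mu'$ be the centered Gaussian measure with Cameron–Martin norm $(J')^{1/2}$. It is equivalent to $\mu$ by the Feldman–Hájek theorem. If $\upsilon_i$ are the eigenvalues of $Y$, the Kullback–Leibler divergence between the two measures is

$$\tfrac12\sum_i\{\upsilon_i-\log(1+\upsilon_i)\}=O(2^{-M}).$$

Their total variation distance is therefore less than $\epsilon$ when $M$ is large. The posterior mean under $\mu'$ is the estimator with penalty $J'$.

If $f\in C^\infty(\bar\Omega)$, then $f_j$ decreases faster than any power of $2^{-j}$. So for every $\tau\ge0$,

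$$|J'(f,v)|\le C\sum_j2^{jm}f_j\sum_{k\le(d+2)j+M}2^{k(m+\tau)}\|v\|_{-\tau}\le C_{f,\tau,M}\|v\|_{-\tau}.$$

Thus $J'(f,v)=\int vLf$ with $Lf\in C^\infty(\bar\Omega)$, and (1.7) follows as before. The bound $C_{f,\epsilon}h^{2m-r}$ follows from the case $\tau=0$, together with (3.6) and (5.1). The last assertion of Theorem 5 is Lemma 6 with $\omega=1$.

## REFERENCES

ARCANGÉLI, R., LÓPEZ DE SILANES, M. C. and TORRENS, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* **107** 181–211.

BERGH, J. and LÖFSTRÖM, J. (1976). *Interpolation Spaces.* Springer, Berlin.

BEYLKIN, G., COIFMAN, R. and ROKHLIN, V. (1991). Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* **44** 141–183.

CLEVELAND, W. S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.* **42** 616–624.

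DERUMIGNY, A. and SCHMIDT-HIEBER, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

EUBANK, R. L. and SPECKMAN, P. (1991). A bias reduction theorem with applications in nonparametric regression. *Scand. J. Statist.* **18** 211–222.

GOLOMB, M. and WEINBERGER, H. F. (1959). Optimal approximation and error bounds. In *On Numerical Approximation* 117–190. Univ. Wisconsin Press.

HODGES, J. L. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

JOHNSON, M. J. (2004). The $L_p$-approximation order of surface spline interpolation for $1\le p\le2$. *Constr. Approx.* **20** 303–324.

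KARVONEN, T., SANTIN, G. and WENZEL, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

LI, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* **10** 937–942.

LÖHNDORF, M. and MELENK, J. M. (2017). On thin plate spline interpolation. arXiv:1705.05178.

LOW, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

NEUBAUER, A. (1988). When do Sobolev spaces form a Hilbert scale? *Proc. Amer. Math. Soc.* **103** 557–562.

OEHLERT, G. W. (1992). Relaxed boundary smoothing splines. *Ann. Statist.* **20** 146–160.

RICE, J. and ROSENBLATT, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

RYCHKOV, V. S. (1999). On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.* **60** 237–257.

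SAVARÉ, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* **152** 176–201.

STEIN, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *Ann. Statist.* **18** 850–872.

UTRERAS, F. I. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.
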